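\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}_p}
\newcommand{\I}{\mathcal{I}}

\title{Risk bounds for stationary autoregressive models without blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McDonald, Shalizi and Schervish gave two bounds on the risk of stationary
autoregressive (AR) models fitted to $\beta$-mixing data. We give a short
proof of both, with smaller constants. One inequality for a hinge function
replaces the method of independent blocks. The only result the proof quotes
is the bounded differences inequality for independent variables.
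\end{abstract}

\section{Introduction}

A forecaster who fits a model to a time series can compute its training
error, but wants to know its risk, the expected loss on new data. Since the
model was chosen using the sample, the gap between the two has to be bounded
over all the models that might have been chosen.

McDonald, Shalizi and Schervish \cite[Theorem 3.1]{MSS11} did this for AR
models, with no constraint on the coefficients except stationarity. Their
proof combines Gaussian comparison, Slepian's lemma, contraction, and the
description of the stability domain by Fam and Meditch \cite{FM}. For serial
dependence it relies on a theorem of Mohri and Rostamizadeh \cite{MR}.

That theorem uses the independent blocks of Yu \cite{Yu}. The sample is cut
into blocks, odd and even blocks are separated by a union bound, and each
family is compared with an independent one. The complexity of blocks is then
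reduced to that of single observations. The empirical bound needs a further
comparison with independent data and a further union bound. It is routine to
replace the Gaussian tools by Massart's bound for a finite maximum
\cite{Massart}. This gives the simplest earlier proof we know, but it leaves
all the blocking in place. Later bounds for autoregressions
\cite{MSS17,Vankadara} also use blocks or quote \cite{MR}.

It would be easier to write the training error as an average over widely
spaced subsamples. Hoeffding \cite[\S5]{Hoeffding} treated finitely dependent
variables this way, applying Jensen's inequality to an exponential. Under
$\beta$-mixing the exponential fails, because it magnifies the error made in
passing to independent data. Kuznetsov and Mohri \cite{KM} use such subsamples
with a union bound, which pays the mixing penalty once per subsample.

We use a hinge function in place of the exponential. It is convex, so
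averaging over subsamples costs nothing. It is also Lipschitz, so observations
can be made independent one at a time at little cost. The empirical complexity
enters as one more term in the same average. Blocks and union bounds are then
unnecessary.

Section~\ref{sec:prelim} proves the hinge inequality, and
\S\ref{sec:results} derives the risk bounds. Section~\ref{sec:app} expresses
them through the mixing coefficients of the scalar series.
Section~\ref{sec:disc} separates what is new from what is borrowed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Time series}

Let $(X_t)_{t\in\mathbb Z}$ be real-valued and strictly stationary. It need
not be autoregressive. A model of order $p$ is trained on the \emph{rows}
\[
 Z_i=(\mathbb X_i,Y_i),\qquad
 \mathbb X_i=(X_{i+p-1},\dots,X_i),\qquad Y_i=X_{i+p}.
\]

\begin{definition}[$\beta$-mixing]
The coefficient $\beta(s)$ is the total variation distance
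$\sup_A|P(A)-Q(A)|$ between the joint law of $(Z_i)_{i\le0}$ and
$(Z_i)_{i\ge s}$ and the product of their laws.
\end{definition}

The loss is a function of a row, so these are the coefficients required when
\cite{MSS11} applies \cite{MR}. We return to this point in \S\ref{sec:app}.

Fix positive integers $\mu$ and $s$, and put
\[
 b=(\mu-1)\beta(s).
\]
Call $J\subset\mathbb Z$ \emph{spaced} if it has $\mu$ elements, any two at
least $s$ apart. Write $Z_J$ for the corresponding rows, in increasing order.

\subsection{Bounded differences}

Suppose $W_1,\dots,W_\mu$ are independent, and a measurable function $H$
changes by at most $c_k$ when only its $k$th argument changes. The bounded
differences inequality \cite{McDiarmid}, in exponential form
\cite[proof of Theorem 6.2]{BLM}, says that for $\lambda>0$,
\begin{equation}\label{eq:bd}
 \E\, e^{\lambda(H(W)-\E H(W))}\le
 \exp\Big(\frac{\lambda^2}{8}\sum_k c_k^2\Big).
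\end{equation}

\begin{definition}[Deviations]
A function $H$ of $\mu$ rows has \emph{unit differences} if it is continuous
and changes by at most $1$ when one row changes. Its mean at $\mu$ independent
copies of $Z_1$ is written $\overline H$. A \emph{deviation} is a finite
convex combination of variables $H(Z_J)-\overline H$, where $H$ has unit
differences and $J$ is spaced. Both $H$ and $J$ may vary from term to term.
\end{definition}

\subsection{A hinge bound for $\beta$-mixing data}

\begin{lemma}\label{lem:hinge}
Every deviation $S$ satisfies $|\E S|\le b$ and, for every $\epsilon>0$,
\begin{equation}\label{eq:hinge}
 \E\big(2+4\epsilon(S-\mu\epsilon)\big)_+
 \le e^{1-2\mu\epsilon^2}+4\epsilon b .
\end{equation}
\end{lemma}

\begin{proof}
By convexity we may assume $S=H(Z_J)-\overline H$.

Replace the rows of $Z_J$ by independent copies, one at a time, from the last
to the second. After these $\mu-1$ steps all the rows are independent. At a
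given step, condition on the copies already inserted and write $H=H(U,W)$,
where $W$ is the row being replaced and $U$ lists the earlier rows. The
function $H(U,W)-\inf_wH(U,w)$ takes values in $[0,1]$, so replacing $W$ moves
its mean by at most $\beta(s)$. The subtracted infimum does not involve $W$.
Summing over the steps gives $|\E S|\le b$.

Now let $g(u)=(2+4\epsilon(u-\mu\epsilon))_+$. The function
$g(H-\overline H)/(4\epsilon)$ also has unit differences. By what we just
proved, $\E g(S)$ is within $4\epsilon b$ of its value for independent rows.
Since $g(u)\le e^{1+4\epsilon(u-\mu\epsilon)}$, inequality \eqref{eq:bd} bounds
that value by $e^{1-4\mu\epsilon^2+2\mu\epsilon^2}$.
\end{proof}

\section{Results}\label{sec:results}

The stability domain $\B$ consists of those $\phi\in\mathbb R^p$ for which all
roots of
\[
 Q_\phi(z)=z^p-\phi_1z^{p-1}-\dots-\phi_p
\]
lie in the open unit disc. Define $v_0,\dots,v_p\in\mathbb R^p$ by
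$Q_{v_j}(z)=(z-1)^j(z+1)^{p-j}$. These are the vertices used in \cite{MSS11};
see \S\ref{sec:simplex}.

For a row $z=(x,y)$, the truncated squared error is
$\ell_\phi(z)=\min\{(y-\langle x,\phi\rangle)^2,M\}$. The risk, and the
training error on $N$ rows, are
\[
 R(\phi)=\E\,\ell_\phi(Z_1),\qquad
 \widehat R(\phi)=\frac1N\sum_{i=1}^N\ell_\phi(Z_i).
\]
For $\mu$ rows $z_k=(x_k,y_k)$, put
\[
 D(z_1,\dots,z_\mu)=\max_{j,j'}
 \Big(\sum_{k=1}^\mu\langle x_k,v_j-v_{j'}\rangle^2\Big)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let $N\ge\mu s$, let $\I\subset\{1,\dots,N\}$ be spaced, and let $4b<\eta<1$.
Put $\epsilon=\sqrt{\ln(2/(\eta-2b))/(2\mu)}$. Each of the following holds
with probability at least $1-\eta$, simultaneously for all $\phi\in\B$:
\begin{align}
 R(\phi)&\le\widehat R(\phi)+\frac{4\sqrt{2M\ln(p+1)}}{\mu}\,D(Z_\I)
          +2M\epsilon,\label{eq:emp}\\
 R(\phi)&\le\widehat R(\phi)+\frac{4\sqrt{2M\ln(p+1)}}{\mu}\,\E D(Z_\I)
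          +M\epsilon.\label{eq:exp}
\end{align}
The expectation is taken under the law of the dependent process.
\end{theorem}

The main theorem of \cite{MSS11} follows by enlarging the constants.

\begin{corollary}[{\cite[Theorem 3.1]{MSS11}}]\label{cor:mss}
Let $n=2\mu m$ and $\eta>4(\mu-1)\beta(m)$. Let $\I$ index $\mu$ training rows
in an arithmetic progression of step $2m$. For any estimator
$\widehat\phi\in\B$, each of the following holds with probability at least
$1-\eta$:
\begin{align*}
 R(\widehat\phi)&\le\widehat R(\widehat\phi)
  +\frac{4\sqrt{\pi M\ln(p+1)}}{\mu}\,D(Z_\I)
  +3M\sqrt{\frac{\ln(4/\eta_1)}{2\mu}},\\
 R(\widehat\phi)&\le\widehat R(\widehat\phi)
  +\frac{4\sqrt{\pi M\ln(p+1)}}{\mu}\,\E D(Z_\I)
  +M\sqrt{\frac{\ln(2/\eta_2)}{2\mu}},
\end{align*}
where $\eta_1=\eta-4(\mu-1)\beta(m)$ and $\eta_2=\eta-2(\mu-1)\beta(m)$.
\end{corollary}

\begin{proof}
We may assume $\eta<1$. If $\mu\ge2$, then $N>2m(\mu-1)\ge\mu m$, and
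Theorem~\ref{thm:main} applies with $s=m$. If $\mu=1$, it applies with $s=1$.
\end{proof}

The progression in \cite{MSS11} is $\lfloor m/2\rfloor+2mk$, printed there
with $a$ for $m$. The corollary holds whether $n$ counts rows ($N=n$) or scalar
observations ($N=n-p$).

\subsection{Proof components}

Dividing the series by $\sqrt M$, we assume from now on that $M=1$. The loss
then lies in $[0,1]$ and is $2$-Lipschitz in the prediction
$\langle x,\phi\rangle$. The next two lemmas are known, and we prove them in
full.

\subsubsection{Stationary models lie in a simplex}\label{sec:simplex}

\begin{lemma}[\cite{FM}; see also \cite{Leblanc}]\label{lem:simplex}
Every $\phi\in\B$ is a convex combination of $v_0,\dots,v_p$.
\end{lemma}

\begin{proof}
A real root $r$ of $Q_\phi$, or a conjugate pair $r,\bar r$, contributes the
factor
\begin{align*}
 z-r&=\tfrac{1+r}2(z-1)+\tfrac{1-r}2(z+1),\quad\text{or}\\
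 (z-r)(z-\bar r)&=\tfrac{|1+r|^2}4(z-1)^2+\tfrac{1-|r|^2}2(z-1)(z+1)
                 +\tfrac{|1-r|^2}4(z+1)^2 .
\end{align*}
All the weights are nonnegative because $|r|<1$. Multiplying the factors
writes $Q_\phi$ as a nonnegative combination of the $Q_{v_j}$. Comparing
leading coefficients shows that its weights sum to one.
\end{proof}

The $v_j$ lie in the closure of $\B$. They are affinely independent, because
the $Q_{v_j}$ vanish to different orders at $1$. So they are exactly the
vertices of the closed convex hull of $\B$.

\subsubsection{Complexity of AR models}

Let $\sigma_1,\dots,\sigma_\mu$ be independent uniform signs. With suprema
taken over $\B$, define
\[
 F(z)=\sup_\phi\sum_{k=1}^\mu\big(R(\phi)-\ell_\phi(z_k)\big),\qquad
 G(z)=2\,\E_\sigma\sup_\phi\sum_{k=1}^\mu\sigma_k\ell_\phi(z_k).
\]

\begin{lemma}\label{lem:complexity}
Both $F$ and $G$ have unit differences. Moreover, $\overline F\le\overline G$
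and $G\le4\sqrt{2\ln(p+1)}\,D$.
\end{lemma}

\begin{proof}
Both functions are continuous because $\B$ is bounded, and $F$ has unit
differences because $0\le\ell_\phi\le1$. Let $W_k,W_k'$ be independent copies
of $Z_1$. Jensen's inequality and the symmetry of each pair $(W_k,W_k')$ give
\[
 \overline F\le\E\sup_\phi\sum_k\big(\ell_\phi(W_k')-\ell_\phi(W_k)\big)
 =\E\sup_\phi\sum_k\sigma_k\big(\ell_\phi(W_k')-\ell_\phi(W_k)\big)
 \le\overline G .
\]

For bounded functions $A,h$ on $\B$, averaging over one sign gives
\begin{equation}\label{eq:sign}
 2\,\E_{\sigma_k}\sup_\phi\{A(\phi)+\sigma_kh(\phi)\}
 =\sup_{\phi,\psi}\{A(\phi)+A(\psi)+|h(\phi)-h(\psi)|\}.
\end{equation}
Take $h(\phi)=\ell_\phi(z_k)$, and let $A$ be the sum of the other terms in
$G$, with their signs fixed. Whatever $z_k$ is, the right side lies between
$2\sup A$ and $2\sup A+1$. Thus $G$ has unit differences.

For any $A$, the Lipschitz property shows that the right side of
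\eqref{eq:sign} does not decrease when $\ell_\phi(z_k)$ is replaced by
$2\langle x_k,\phi-v_0\rangle$. Do this for each $k$ in turn. By
Lemma~\ref{lem:simplex},
\[
 G\le4\,\E_\sigma\max_jV_j,\qquad
 V_j=\sum_k\sigma_k\langle x_k,v_j-v_0\rangle .
\]
Jensen's inequality and \eqref{eq:bd} give
$e^{\lambda\E\max_jV_j}\le\sum_j\E e^{\lambda V_j}\le(p+1)e^{\lambda^2D^2/2}$.
Taking logarithms and optimizing over $\lambda>0$ yields
$\E\max_jV_j\le D\sqrt{2\ln(p+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $r=1,\dots,N$, let $J_r$ be the set $\{r,r+s,\dots,r+(\mu-1)s\}$, reduced
modulo $N$ into $\{1,\dots,N\}$. These sets are spaced because $N\ge\mu s$, and
every index belongs to exactly $\mu$ of them. The variables
\[
 S_1=\frac1N\sum_{r=1}^N\big(F(Z_{J_r})-\overline F\big),\qquad
 S_2=\frac12S_1+\frac12\big(\overline G-G(Z_\I)\big)
\]
are deviations. The supremum of an average is at most the average of the
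suprema, so
\begin{equation}\label{eq:gap}
 \mu\sup_\phi\big(R(\phi)-\widehat R(\phi)\big)
 \le\overline F+S_1\le\overline G+S_1 .
\end{equation}
The right side equals $G(Z_\I)+2S_2$. By the first part of
Lemma~\ref{lem:hinge}, it is also at most $\E G(Z_\I)+b+S_1$. Given the bound
on $G$ in Lemma~\ref{lem:complexity}, both \eqref{eq:emp} and \eqref{eq:exp}
follow once we show that every deviation $S$ satisfies
$\P(S>\mu\epsilon-b)\le\eta$.

We may assume $\epsilon<1$, since otherwise the theorem is trivial. Put
$q=e^{-2\mu\epsilon^2}$, so that $\eta=2q+2b$. The hypothesis $4b<\eta<1$ gives
$b<q$ and $4\epsilon b<1$. By Markov's inequality and \eqref{eq:hinge},
\[
 \P(S>\mu\epsilon-b)\le\frac{eq+4\epsilon b}{2-4\epsilon b}.
\]
This is at most $\eta$ exactly when $eq+4b\,\epsilon(1+\eta)\le4q+4b$. That is
clear if $\mu=1$, since then $b=0$. If $\mu\ge2$, it suffices that
$\epsilon(1+\eta)\le5/4$, because $e<3$ and $b<q$. For $\epsilon\le5/8$ this
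follows from $\eta<1$. For $\epsilon\in[5/8,1]$, use $\eta<4q$ to get
$\epsilon(1+\eta)\le\epsilon+4\epsilon e^{-4\epsilon^2}$. The last function is
convex on that interval, where $\epsilon^2>3/8$, and is below $1.2$ at both
endpoints. \qed

\section{Application}\label{sec:app}

In practice one may be given the mixing coefficients $\beta_X$ of the scalar
series. Comparing $\sigma$-fields shows that $\beta(m+p)=\beta_X(m)$. Taking
$s=m+p$ in Theorem~\ref{thm:main} therefore gives bounds in terms of
$\beta_X(m)$ for every order $p$, provided $\mu(m+p)\le N$. In particular, if
$N=n$ and $p\le m$, Corollary~\ref{cor:mss} holds word for word with
$\beta_X(m)$ in place of $\beta(m)$.

The statement in \cite{MSS11} does not distinguish the two coefficients,
though the same authors' later work \cite{MSS17} makes the correction for the
lag. With $\beta_X(m)$ and no restriction on $p$, the statement would be false.
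We give two examples, which play no part in the proof. In both, the $X_t$ are
independent, $M=m=1$ and $N=n$, so $\beta_X(m)=0$ and $\mu=n/2$.

\paragraph{An empirical risk minimizer.}
Let $p=n/2$, and let $X_t$ equal $n$ with probability $1/n$ and $0$ otherwise.
The whole sample vanishes with probability tending to $e^{-3/2}>1/5$. On that
event $D=0$, and $\phi=(1/n,\dots,1/n)\in\B$ has zero training error. Its loss
is $1$ whenever the response is zero and some lag is not, so its risk is at
least $1-e^{-1/2}-o(1)$. For $\eta=1/5$, the first bound would give a risk of
at most $3\sqrt{(\ln20)/n}$.

\paragraph{A fixed model.}
Let $X_t\sim N(0,1/\binom{2p}p)$ and $\eta=1/5$. Fix $p$ and let $n\to\infty$.
The residual of each $v_j$ has variance at most $1$. By the ergodic theorem,
$D(Z_\I)^2/\mu$ converges in $L^1$ to a constant at most $4$. Both bounds would
therefore allow a gap of at most $C\sqrt{\ln(p+1)/n}$, with $C$ absolute.

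The residuals of $v_0$ are standard Gaussian, with correlations
$\rho_k=\binom{2p}{p+k}/\binom{2p}p$. The function $\min(w^2,1)$ is even and
has a nonzero second Hermite coefficient, so the losses have covariances at
least $c\rho_k^2$, with $c>0$ absolute. By the central limit theorem for
$p$-dependent variables, $\sqrt n\,(R(v_0)-\widehat R(v_0))$ has a centered
normal limit with variance at least
\[
 c\sum_k\rho_k^2=c\binom{4p}{2p}\Big/\binom{2p}p^2\sim c\sqrt{\pi p/2}.
\]
The limiting variance is continuous in the coefficients. So for large $p$ and
a fixed $\phi\in\B$ near $v_0$, both bounds would fail with probability close
to $1/2$.

\section{Discussion}\label{sec:disc}

The simplification lies in the treatment of dependence.
Lemma~\ref{lem:hinge} and the average in \eqref{eq:gap} replace the
independent blocks, the odd--even split, the reduction from blocks to rows, and
the separate concentration argument for the empirical complexity. They also
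give more. Applying Markov's inequality to \eqref{eq:hinge} at the threshold
$\mu\epsilon$ shows that, for any $\epsilon>0$, bound \eqref{eq:emp} fails with
probability at most
\[
 \tfrac e2\,e^{-2\mu\epsilon^2}+2\epsilon(\mu-1)\beta(s).
\]
The mixing penalty carries a factor $\epsilon$, typically of order
$\mu^{-1/2}$, which is absent from \cite{MR}.

We have not seen this argument elsewhere, but its ingredients have precedents.
Averaging inside a convex function is Hoeffding's idea \cite{Hoeffding}.
Replacing one variable at a time goes back to Lindeberg, and also underlies
Yu's comparison lemma \cite{Yu}. Agarwal and Duchi \cite{AD} bound a one-step
bias by an oscillation times $\beta$ in their analysis of online algorithms.
Hinge functions replace exponentials in the martingale inequalities of Bentkus
\cite{Bentkus}.

Lemma~\ref{lem:complexity} is classical. It consists of symmetrization, the
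contraction principle \cite{LT} in the one-sign form of Meir and Zhang
\cite{MZ}, the bounded increments of conditional Rademacher averages
\cite{BLM}, and Massart's bound \cite{Massart}. It uses the AR structure only
through Lemma~\ref{lem:simplex}. The same proof therefore covers linear
predictors in any polytope, under any bounded Lipschitz function of the
residual.

\end{document}
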